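# A Compactness Proof of Convergence for Adversarial Individualized Causal Mediation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huan, Song and Yuan introduced CGAN-ICMA-SO, an adversarial method for individualized mediation analysis with survival outcomes, and stated that its generators converge in total variation. This paper proves convergence by one compactness argument that covers both layers and both blocks. It needs no divergence inequality, no quantitative approximation theorem, and no continuity or uniqueness of a target generator. We assume conditional densities, second moments, overlap, growing ReLU networks of controlled size, vanishing supervised weights in the inferential block, and asymptotic compactness of the fitted laws. The mediator layer is then consistent. The outcome layer converges to the conditional law of the uncensored event times, so it is consistent exactly when the failure indicator is conditionally independent of the event time. Our conditions are stated in full, but we could not compare them with those in the original supplement.

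*Key words and phrases:* Causal mediation analysis; Censoring; CGAN; Compactness; Total variation.

## 1. Introduction

Individualized direct and indirect effects are determined by two conditional laws, one for the mediator and one for the outcome. Huan, Song and Yuan (henceforth HSY) estimate each law by two successive adversarial games, following the design of GANITE (Yoon et al., 2018). A counterfactual block imputes the missing potential response. An inferential block then learns to generate the completed pair. Their main result, Theorems 1 and 2, asserts that each coordinate of the inferential generator converges to its target in expected total variation.

The population theory of these games is well understood. Goodfellow et al. (2014) identified the optimal discriminator. Bica et al. (2020) showed that the counterfactual game recovers the marginal laws of the potential outcomes. Tamano and Imaizumi (2026) showed that it leaves their coupling undetermined, and obtained minimax rates for a different, Wasserstein estimator.

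For sample versions of a single game, Biau et al. (2020) and Puchkin et al. (2024) proved oracle inequalities in Jensen–Shannon divergence. The closest result to ours, apart from that of HSY, is the total variation consistency theorem of Zhou et al. (2023) for one conditional generator. Its proof combines Pinsker's inequality, a decomposition of the excess risk, empirical process bounds, and a quantitative theorem on deep network approximation.

This paper argues with limits instead. In both blocks, the discriminator tries to predict a binary label better than the covariates alone allow. Training makes its advantage vanish. In any limit of the fitted laws, the label is therefore independent of the generated pair given the covariates, and this identifies the limit. The scheme is that of Wald (1949). The use of restricted discriminators to identify weak limits comes from Liu et al. (2017) and Zhang et al. (2018). All network approximation follows from one explicit formula. Beyond standard measure theory, we quote only two Vapnik–Chervonenkis (VC) bounds.

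Two qualifications are needed. First, HSY place their conditions (A.1)–(D.4) and their proofs in parts of a supplement that we could not consult. We work under conditions (R1)–(R4) below, and cannot certify that theirs imply ours. Second, we do not obtain their Theorem 2 for general noninformative censoring. Under our conditions that conclusion is false in general, and we determine exactly when it holds.

Section 2 formulates the problem, and Section 3 recalls the estimator. Section 4 states the conditions and theorems, and Section 5 discusses their scope. All proofs are in the Supplementary Material, which is included below.

## 2. Problem Formulation

### 2.1 Preliminary

Let $\mathbf X$ be the covariates, $T\in\{0,1\}$ the treatment, $M$ the mediator, $Y$ the event time, and $C$ the censoring time. Put $\delta=\mathbb I(Y\le C)$. We observe $n$ independent and identically distributed subjects, of whom $n_1$ are uncensored.

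We write $\mu f=\int f\,d\mu$. The total variation norm is $\|\mu\|=\sup_{|f|\le1}|\mu f|$, so $\|\mu-\nu\|$ is the $L^1$ distance between the densities when these exist. For vector-valued maps, $\|\cdot\|_\infty$ is the largest supremum norm of a coordinate.

### 2.2 General Assumptions

We retain HSY's Assumptions (I)–(IV): stable unit treatment values, overlap, unconfoundedness, and $C\perp\!\!\!\perp Y\mid(\mathbf X,T,M)$. In their notation, the potential responses then satisfy
$$M_t(\mathbf x)\sim P_{M\mid \mathbf X=\mathbf x,T=t},\qquad Y_t(\mathbf x,m)\sim P_{Y\mid \mathbf X=\mathbf x,T=t,M=m}.$$

### 2.3 Problems

Both layers are instances of one problem. We observe independent copies $(W_i,T_i,V_i)$, $i\le N$, of $(W,T,V)\in\mathbb R^d\times\{0,1\}\times\mathbb R$, and we wish to estimate
$$\pi^t(dw,dv)=P_W(dw)\,P_{V\mid W=w,T=t}(dv),\qquad t=0,1.$$

**Problem in M Layer:** $W=\mathbf X$, $V=M$, and $N=n$.

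**Problem in Y Layer:** $W=(\mathbf X,M)$, $V=Y$, and $N=n_1$. We condition on the failure indicators and list the uncensored subjects first. Thus $(W,T,V)$ has its conditional law given $\delta=1$. The censored records $(W_i,T_i,C_i)$, $i>N$, enter only the supervised losses.

## 3. Method

Let $Z,Z'$ be noise vectors, independent of each other and of the data, with independent copies for each subject. For a discriminator $D$ and a label $a\in\{0,1\}$, put
$$\ell_D(a,u)=a\log D(u)+(1-a)\log\{1-D(u)\}.$$
We write "ave" for a sample average, with an empty average equal to zero. The supervised losses are numbered as in HSY's outcome layer.

**Counterfactual Block:** A generator $G=(G^{(0)},G^{(1)})$ completes an observation to
$$U_G=(W,V_0,V_1),\qquad V_T=V,\quad V_{1-T}=G^{(1-T)}(Z,W,T,V).$$
The estimator $\widehat G\in\mathcal G_N$ minimizes
$$\sup_{D\in\mathcal D_N}\operatorname*{ave}_{i\le N}\ell_D(T_i,U_{G,i})+\alpha_4\mathcal L_4(G),\tag{3.1}$$
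where
$$\mathcal L_4(G)=\operatorname*{ave}_{i\le N}\{G^{(T_i)}(Z_i,W_i,T_i,V_i)-V_i\}^2+\operatorname*{ave}_{i>N}\{C_i-G^{(T_i)}(Z_i,W_i,T_i,C_i)\}_+^2 .$$

**Inferential Block:** A generator $I=(I^{(0)},I^{(1)})$ produces $U'_I=(W,I(Z',W))$. The estimator $\widehat I\in\mathcal I_N$ minimizes
$$\sup_{D\in\mathcal D'_N}\operatorname*{ave}_{i\le N}\{\ell_D(1,U_{\widehat G,i})+\ell_D(0,U'_{I,i})\}+\alpha_5\mathcal L_5(I)+\alpha_6\mathcal L_6(I).\tag{3.2}$$
Here $\mathcal L_6$ is $\mathcal L_4$ with $I^{(T_i)}(Z'_i,W_i)$ in place of the output of $G$, and
$$\mathcal L_5(I)=\operatorname*{ave}_{i\le N}\{(V_{0i}-V_{1i})-(I^{(0)}-I^{(1)})(Z_i',W_i)\}^2,$$
with the pairs $(V_{0i},V_{1i})$ completed by $\widehat G$.

The estimators are assumed measurable. They need only attain the infima to within a possibly random tolerance $\eta_N\ge0$ with $\mathbb E\eta_N\to0$.

**Networks:** Each of the four classes has its own fully connected ReLU architecture. The generator classes contain all networks of their architecture that are bounded by $B_N$, where $0<B_N<\infty$ and $B_N\uparrow B\le\infty$. The discriminator classes contain all functions $\sigma\circ f$ with values in $[\kappa_N,1-\kappa_N]$. Here $f$ is a network, $\sigma$ is the logistic function, $0<\kappa_N<1/2$, and $\kappa_N\downarrow\kappa\ge0$. Constant $B_N$ and $\kappa_N$ are allowed.

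For fixed generators, let $P_G$ and $Q_I$ be the laws of $U_G$ and $U_I'$. If $Q$ is a law of $(W,V_0,V_1)$, let $Q^t$ be its $(W,V_t)$-marginal.

## 4. Convergence of CGAN-ICMA-SO

Let $\mathcal P$ be the set of laws on $\mathbb R^d\times(-B,B)^2$ that have first marginal $P_W$ and a density with respect to $P_W\otimes\text{Lebesgue}$. We give it the total variation metric. The conditions for one layer are as follows.

**(R1) Data.** Given $(W,T)$, the response $V$ has a Lebesgue density. Moreover, $\mathbb EV^2<\infty$, and almost surely $|V|\le B$ and $\kappa<P(T=1\mid W)<1-\kappa$. Censored records, if any, satisfy $C_i<B$ and $\mathbb E(C_i)_+^2<\infty$. Each noise vector has dimension at least two and has a Lebesgue density.

**(R2) Networks.** Each architecture has at least two hidden layers and width at least $4p+4$, where $p$ is its input dimension. Its depth times its width tends to infinity. The total number of parameters $S$ and the total depth $H$ of the four architectures satisfy
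$$\log^2(1/\kappa_N)\,SH\log S/N\to0.$$

**(R3) Weights.** The weights are nonnegative, $\alpha_4$ is bounded, and $(\alpha_5+\alpha_6)B_N^2\to0$.

**(R4) Regularity.** For each $\epsilon>0$ there are a compact set $\mathcal K\subset\mathcal P$ and numbers $\rho_N\to0$ such that, for all large $N$, the event
$$\Omega_N=\{P_{\widehat G}\text{ and }Q_{\widehat I}\text{ both lie within }\rho_N\text{ of }\mathcal K\}$$
has probability at least $1-\epsilon$.

**Remark 1.** Condition (R4) does not require the fitted laws to be near their targets. It holds if the densities of $P_{\widehat G}$ and $Q_{\widehat I}$, each taken relative to a fixed member of $\mathcal P$, stay in one uniformly bounded equicontinuous family. Indeed, by the Arzelà–Ascoli theorem, any sequence of these ratios has a pointwise convergent subsequence, which converges in $L^1$ by dominated convergence.

This sufficient condition is the counterpart of the density ratio condition (A2) of Zhou et al. (2023). It adds a common modulus of continuity, drops the positive lower bound, and concerns only the fitted generators. The last change matters because a full network class contains constant generators, whose laws have no density. When $B_N$ and $\kappa_N$ are fixed and the four depths are of the same order, the size bound in (R2) follows from their separate size bounds for each network.

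**Theorem 1.** *If (R1)–(R4) hold in the mediator layer, then, for $t=0,1$,*
$$\mathbb E\big\|P_{\mathbf X,M_t(\mathbf X)}-P_{\mathbf X,\widehat I^{(t)}_{\mathbf M}(Z',\mathbf X)}\big\|\to0\quad\text{as }n\to\infty.\tag{4.1}$$

In the next theorem, $(\mathbf X,M)$ has its law in the whole population. Define
$$\widetilde\pi^t(d\mathbf x,dm,dy)=P_{\mathbf X,M}(d\mathbf x,dm)\,P_{Y\mid\mathbf X=\mathbf x,T=t,M=m,\delta=1}(dy).$$

**Theorem 2.** *If (R1)–(R4) hold in the outcome layer and $P(\delta=1\mid\mathbf X,M)>0$ almost surely, then, for $t=0,1$,*
$$\mathbb E\big\|\widetilde\pi^t-P_{\mathbf X,M,\widehat I^{(t)}_{\mathbf Y}(Z',\mathbf X,M)}\big\|\to0\quad\text{as }n_1\to\infty.\tag{4.2}$$
*Consequently,*
$$\mathbb E\big\|P_{\mathbf X,M,Y_t(\mathbf X,M)}-P_{\mathbf X,M,\widehat I^{(t)}_{\mathbf Y}(Z',\mathbf X,M)}\big\|\to0\quad\text{for both }t=0,1\tag{4.3}$$
*if and only if $\delta\perp\!\!\!\perp Y\mid(\mathbf X,T,M)$.*

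Statements (4.1) and (4.3) are the conclusions (4.12)–(4.15) of HSY.

## 5. Discussion

The proof never asks the completed pair $(V_0,V_1)$ to converge to a particular joint law. Different subsequences may select different couplings, and the inferential block follows whichever one occurs. This is why no target generator appears in the conditions.

The independence condition in Theorem 2 holds when there is no censoring, and more generally when the uncensored subjects are a sample from $P_{\mathbf X,T,M,Y}$. It does not follow from noninformative censoring. For example, let $Y$ and $C$ be uniform on $(0,1)$, independent of each other and of all other variables. Uncensored event times have density $2(1-y)$, so the error in (4.3) tends to $\int_0^1|1-2y|\,dy=1/2$. Zhou et al. (2022) take a different approach to censoring and generate the observed time jointly with the failure indicator.

The restriction on the inferential weights cannot simply be removed either. Section S3 shows that a fixed $\alpha_6>0$ can destroy consistency even without censoring. It also shows that (R4) is compatible with the other conditions. We do not claim that unconstrained training guarantees (R4), and the argument gives no rate of convergence.

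## Supplementary Material

### S1. Lemmas

Conditions (R1) and (R2) are in force throughout. A *box* is a product of bounded intervals, possibly degenerate. A *box function* is affine on each of finitely many disjoint boxes and zero elsewhere. A *box map* has one or two coordinates, each a box function.

The first two lemmas adapt familiar constructions: accumulating boxes in a narrow network (Lu et al., 2017), and generating histograms by piecewise affine maps (Perekrestenko et al., 2020).

**Lemma 1.** *Let $g$ be a box map on $\mathbb R^p$, let $\mu$ be a probability measure, and let $\epsilon>0$. There is a network $f$ with $\|f\|_\infty\le\|g\|_\infty$ and $\mu(f\ne g)<\epsilon$ that fits the corresponding architecture in (R2) for all large $N$.*

*Proof.* Every box is an increasing union of compact boxes, so we may assume that the boxes are compact. For an affine function $a$ on $R=\prod_i[l_i,u_i]$, set
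$$\psi(x)=\sum_i\{(l_i-x_i)_++(x_i-u_i)_+\},\qquad a_K=(a-K\psi)_+-(-a-K\psi)_+ .$$
Then $a_K=a$ on $R$, and $|a_K|=(|a|-K\psi)_+$. Since $\psi$ is the $\ell^1$ distance to $R$, we have $|a|\le\max_R|a|+L\psi$ for some $L$. For $K>L$, therefore, $|a_K|\le\max_R|a|$, and $a_K$ vanishes outside a neighborhood that shrinks to $R$ as $K\to\infty$.

In each coordinate, let $f_K$ be the sum of these terms over the boxes. For large $K$ their supports are disjoint, so $\|f_K\|_\infty\le\|g\|_\infty$. At every point, $f_K=g$ for all large $K$. Hence $\mu(f_K\ne g)\to0$, and we take $f=f_K$ with $K$ large.

The terms can be computed in parallel with two hidden layers. They can also be computed in succession with width $4p+4$: use $2p$ units to carry the input, four to carry the running sums, and $2p$ for the current term. Surplus layers act as the identity. By (R2), one of these two forms fits for each large $N$. ∎

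**Lemma 2.** *For $P\in\mathcal P$ and $\epsilon>0$, there is a box map $g(z,w)$ with $\|g\|_\infty<B$ and $\|Q_g-P\|\le\epsilon$. This holds with either noise vector. Consequently,*
$$d_N(P):=\inf_{I\in\mathcal I_N}\|Q_I-P\|\to0$$
*uniformly on compact subsets of $\mathcal P$.*

*Proof.* Approximate the density of $P$ in $L^1$, to within $\epsilon/3$, by a nonnegative step function $q$ on a finite grid of boxes $A_j\times F_l$. Take the closure of each $F_l$ inside $(-B,B)^2$. The mass $b(w)=\int q(w,v)\,dv$ satisfies $\mathbb E|b(W)-1|\le\epsilon/3$.

Discard the $A_j$ on which $b=0$. On each remaining $A_j$, the density $q/b$ is a mixture $\sum_l\theta_{jl}\mathrm{Unif}(F_l)$. Any probability kernel that equals these mixtures on the $A_j$ differs from $q(w,\cdot)$ by $|b(w)-1|$ in norm, for every $w$. Its joint law with $W$ is therefore within $2\epsilon/3$ of $P$.

Next approximate the noise law, to within $\epsilon/3$, by a finite mixture of uniform laws on disjoint boxes $E_i$. For each $j$, cut $E_i$ into slabs $E_{ijl}$ of relative volumes $\theta_{jl}$. On $E_{ijl}\times A_j$, let $g$ rescale the first two coordinates of $z$ affinely onto $F_l$. Put $g=0$ elsewhere. Under the approximating noise, $g$ generates the required mixtures exactly. Restoring the true noise costs at most $\epsilon/3$.

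Lemma 1 now gives $d_N(P)\to0$ for each $P\in\mathcal P$. The functions $d_N$ are 1-Lipschitz, so the convergence is uniform on compact sets. ∎

The next lemma treats both games. Let $\mu$ be a law of $(A,U)$, where $A\in\{0,1\}$ and $U=(W,V_0,V_1)$. Put $e(W)=\mu(A=1\mid W)$, and suppose that $\kappa<e<1-\kappa$ almost surely. Call $\mu$ *balanced* if $A\perp\!\!\!\perp U\mid W$. Define
$$\Lambda(\mu)=\sup_D\mu\ell_D,\qquad a_N(\mu)=\sup_{D\in\mathcal D_N}\mu\ell_D-\mu\ell_e,$$
where the first supremum is over all Borel $D$ with values in $(0,1)$. We call $a_N$ the *advantage*. The baseline $\mu\ell_e\in[-\log2,0]$ depends only on the law of $(A,W)$. Define $a_N'$ in the same way with $\mathcal D'_N$. The lemma applies to it as well.

**Lemma 3.** *(a) There is a nondecreasing function $\omega\ge0$ with $\omega(0+)=0$ such that*
$$\Lambda(\mu)\le\Lambda(\mu')+\omega(\|\mu-\mu'\|).$$
*In particular, $a_N(\mu)\le\omega(\|\mu-\mu'\|)$ if $\mu'$ is balanced and has the same $(A,W)$-marginal as $\mu$.*

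*(b) Suppose that the laws $\mu_k$ share their $(A,W)$-marginal and converge weakly to $\mu$. If $N_k\to\infty$ and $\limsup_k a_{N_k}(\mu_k)\le0$, then $\mu$ is balanced.*

*Proof.* For $r\in[0,1]$, let $\varphi_r(x)=r\log x+(1-r)\log(1-x)$, with $0\log0=0$. This function increases strictly up to $x=r$ and decreases strictly afterwards.

(a) For $0<\gamma<1/2$, put $D_\gamma=\gamma+(1-2\gamma)D$. Then $\ell_D\le\ell_{D_\gamma}-\log(1-2\gamma)$ and $|\ell_{D_\gamma}|\le\log(1/\gamma)$. The first claim follows with
$$\omega(s)=\inf_{0<\gamma<1/2}\{s\log(1/\gamma)-\log(1-2\gamma)\}.$$
If $\mu'$ is balanced, then $\mu'\ell_D=\mu'\varphi_e(D)\le\mu'\varphi_e(e)=\mu\ell_e$ for every $D$. This gives the second claim.

(b) Put $r=\mu(A=1\mid U)$, and let $r_\gamma$ be $r$ clipped to $[\gamma,1-\gamma]$. Fix $\gamma\in(\kappa,1/2)$. Approximate the logit of $r_\gamma$ in $\mu$-probability by step functions with the same bound, and apply Lemma 1. This gives discriminators $D_j\to r_\gamma$ in $\mu$-probability, with values in $[\gamma,1-\gamma]$, each belonging to $\mathcal D_N$ for all large $N$. Since $\ell_{D_j}$ is bounded and continuous,
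$$\mu\ell_{D_j}=\lim_k\mu_k\ell_{D_j}\le\mu\ell_e .$$
Let $j\to\infty$ and then $\gamma\downarrow\kappa$. Since $-\log2\le\varphi_r(r_\gamma)\le0$, dominated convergence gives
$$\mu\varphi_r(r_\kappa)\le\mu\ell_e=\mu\varphi_r(e).$$
But $r_\kappa$ is the unique maximizer of $\varphi_r$ on $[\kappa,1-\kappa]$. Thus $r_\kappa=e$ almost surely. Because $e$ is interior to that interval, $r=e$. ∎

**Lemma 4.** *Let $s_N$ be the largest absolute difference between an adversarial sample average in (3.1) or (3.2) and its mean, over all generators $G,I$ and all discriminators in the given classes. Then $\mathbb Es_N\to0$.*

*Proof.* We use two published bounds, in which $c$ is an absolute constant.

- For a feedforward ReLU architecture with $S\ge2$ parameters and $H$ layers, skip connections allowed, the sets $\{f>0\}$ have VC dimension at most $cSH\log S$ (Bartlett et al., 2019).
- For a class of sets of VC dimension $v\ge1$, the expected largest difference between empirical and true probabilities, from $N$ independent and identically distributed observations, is at most $c\sqrt{v/N}$ (Vershynin, 2018, Theorem 8.3.23).

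Up to sign, each adversarial summand is a sum of at most three functions $-\mathbb I_E\log\sigma(\pm F)$. Here $E$ is $\{T=0\}$, $\{T=1\}$, or the whole space. The function $F$ is a discriminator logit composed with a generator, so it is a network with $O(S)$ parameters and $O(H)$ layers.

Each such function takes values in $[0,\log(1/\kappa_N)]$ and is the integral of the indicators of its upper level sets. These sets have the form $E\cap\{\mp F>b\}$. Absorbing $b$ into the output bias shows that they have VC dimension $O(SH\log S)$. Therefore
$$\mathbb Es_N=O\Big(\log(1/\kappa_N)\sqrt{SH\log S/N}\Big)\to0.$$
The suprema are measurable by continuity in the network parameters. ∎

### S2. Proofs of Theorems 1 and 2

For the problem of Section 2.3, we prove that
$$\mathbb E\Delta_N\to0,\qquad\text{where }\Delta_N=\max_{t=0,1}\|Q^t_{\widehat I}-\pi^t\|.\tag{S.1}$$

Let $\mu_G$ be the law of $(T,U_G)$. For laws $P,Q$ with first marginal $P_W$, let $\nu(P,Q)$ be the law of $(A,U)$ when $A$ is a fair coin, $U\sim P$ given $A=1$, and $U\sim Q$ given $A=0$. For this law $e=1/2$, so it is balanced exactly when $P=Q$. For fixed generators, the adversarial averages in (3.1) and (3.2) have means $\mu_G\ell_D$ and $2\nu(P_G,Q_I)\ell_D$.

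**Step 1: The counterfactual advantage vanishes.** Given $(W,T)$, draw $V_0$ and $V_1$ independently from $P_{V\mid W,T=0}$ and $P_{V\mid W,T=1}$. The resulting law $\mu^*$ of $(T,W,V_0,V_1)$ is balanced, and its $U$-marginal $P^*$ belongs to $\mathcal P$.

Fix $\epsilon>0$, and take $g$ from Lemma 2 for $P^*$ and the noise $Z$. Let $G^\circ(z,w,t,v)$ have coordinate $t$ equal to $v$ and coordinate $1-t$ equal to $g^{(1-t)}(z,w)$. Then $\mathcal L_4(G^\circ)=0$. Given $(W,T)$, both $\mu_{G^\circ}$ and $\mu^*$ are product laws with the same factual factor. Hence
$$\|\mu_{G^\circ}-\mu^*\|\le\|Q_g^0-\pi^0\|+\|Q_g^1-\pi^1\|\le2\epsilon.$$

Now set $G^\circ$ to zero unless $t\in\{0,1\}$ and $(z,w,v)$ lies in a large compact box whose $v$-side is inside $(-B,B)$. The result is a box map with supremum norm below $B$. As the box grows, the probability that an uncensored input is affected tends to zero. So does the expected supervised loss, by (R1) and dominated convergence.

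Apply Lemma 1 to this box map, using the average of the uncensored and censored input laws if there is censoring. The approximating networks share a bound, so dominated convergence applies again. We obtain one network $G$, belonging to $\mathcal G_N$ for all large $N$, with
$$\|\mu_G-\mu^*\|\le3\epsilon,\qquad\mathbb E\mathcal L_4(G)\le\epsilon.$$
Comparing $\widehat G$ with $G$ in (3.1) and using Lemma 3(a) gives
$$a_N(\mu_{\widehat G})\le\omega(3\epsilon)+\alpha_4\mathcal L_4(G)+2s_N+\eta_N.$$
Since $\epsilon$ is arbitrary, $\mathbb E\{a_N(\mu_{\widehat G})\}_+\to0$.

**Step 2: The inferential advantage vanishes.** Take any $\mathcal K$, $\rho_N$, and $\Omega_N$ from (R4). Let $R_N$ be the supremum of $\alpha_5\mathcal L_5+\alpha_6\mathcal L_6$ over the generator classes. By (R1) and (R3),
$$\mathbb ER_N=O\{(\alpha_5+\alpha_6)(B_N^2+1)\}\to0.$$
On $\Omega_N$, some $I\in\mathcal I_N$ satisfies
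$$\|P_{\widehat G}-Q_I\|\le\xi_N:=\rho_N+\sup_{\mathcal K}d_N+1/N,$$
and $\xi_N\to0$ by Lemma 2. The law $\nu(P_{\widehat G},Q_I)$ is within $\xi_N$ of the balanced law $\nu(P_{\widehat G},P_{\widehat G})$. Comparing $\widehat I$ with $I$ in (3.2) and using Lemma 3(a) gives
$$a_N'\{\nu(P_{\widehat G},Q_{\widehat I})\}\le\omega(\xi_N)+R_N+s_N+\eta_N\quad\text{on }\Omega_N.$$
The right side tends to zero in expectation.

**Step 3: Every limit has the correct marginals.** Suppose that (S.1) fails. Since $\Delta_N\le2$, there is an $\epsilon>0$ with $P(\Delta_N>\epsilon)>2\epsilon$ for infinitely many $N$. Apply (R4) with this $\epsilon$. Then $\Omega_N\cap\{\Delta_N>\epsilon\}$ has probability greater than $\epsilon$ for infinitely many $N$. By Steps 1 and 2 and Markov's inequality, we can choose $N_k\to\infty$ and realized pairs $(G_k,I_k)$ from these events whose two advantages are at most $1/k$.

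By compactness of $\mathcal K$, pass to a subsequence along which $P_{G_k}\to P$ and $Q_{I_k}\to Q$ in total variation. The laws $\mu_{G_k}$ are then tight, so we may also assume that they converge weakly to a law $\mu$, whose $U$-marginal is $P$. Lemma 3(b) shows that both $\mu$ and $\nu(P,Q)$ are balanced. In particular, $P=Q$.

The continuous map $(t,w,v_0,v_1)\mapsto(t,w,v_t)$ sends every $\mu_{G_k}$ to the law of $(T,W,V)$, so it does the same to $\mu$. By balance and overlap,
$$\mu(V_t\in\cdot\mid W)=\mu(V_t\in\cdot\mid W,T=t)=P_{V\mid W,T=t}.$$
Thus $Q^t=P^t=\pi^t$, and $\|Q^t_{I_k}-\pi^t\|\le\|Q_{I_k}-Q\|\to0$ for both $t$. This contradicts the choice of $I_k$ and proves (S.1).

**Proof of Theorem 1.** In the mediator layer, (S.1) is (4.1). ∎

**Proof of Theorem 2.** Let $h_N(w)\in[0,2]$ be the expected total variation distance between the law of $\widehat I^{(t)}(Z',w)$ and $P_{Y\mid W=w,T=t,\delta=1}$. By (S.1), $\int h_N\,dP_{\mathbf X,M\mid\delta=1}\to0$. The positivity assumption gives $P_{\mathbf X,M}\ll P_{\mathbf X,M\mid\delta=1}$. Hence $h_N\to0$ in $P_{\mathbf X,M}$-probability, and bounded convergence gives (4.2).

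By the triangle inequality, the error in (4.3) tends to $\|P_{\mathbf X,M,Y_t(\mathbf X,M)}-\widetilde\pi^t\|$. This is zero for both $t$ exactly when conditioning on $\delta=1$ leaves $P_{Y\mid\mathbf X,T,M}$ unchanged. Since $\delta$ is binary, that is the stated conditional independence. ∎

### S3. Two Checks on the Conditions

Neither check is used in the proofs above.

**Compatibility.** Assume (R1)–(R3). Step 1 and Lemma 2 give deterministic networks with $\|\mu_{G_N}-\mu^*\|\to0$, $\mathbb E\mathcal L_4(G_N)\to0$, and $\|Q_{I_N}-P^*\|\to0$. They satisfy (R4) with $\mathcal K=\{P^*\}$, and their advantages are at most $o(1)$ by Lemma 3(a).

No generator does appreciably better. In the first game, discriminators that depend only on $w$ and approximate $e$ show that $\inf_Ga_N(\mu_G)\ge-o(1)$. In the second, $D=1/2$ shows that $a_N'\ge0$. By Lemma 4 and (R3), the pair $(G_N,I_N)$ minimizes (3.1) and (3.2) to within a tolerance whose mean tends to zero. Thus the hypotheses can be met for every data law satisfying (R1).

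**A fixed inferential weight.** Assume (R1) and (R2), with no censoring and $B_N=1$. Let $W,T,V$ be independent, with $P(T=1)=1/2$ and $V$ uniform on $(-1,1)$. Suppose that the first block succeeds, with $\|P_{\widehat G}-P^*\|\to0$ in probability. Take $\alpha_5=0$ and a fixed $\alpha_6=\alpha>0$. We show that (S.1) fails.

The mean of $\mathcal L_6(I)$ is $\frac13+\frac12Q_I(v_0^2+v_1^2)$. The proof of Lemma 4, applied to the positive and negative parts of the residual, shows that $\mathcal L_6$ approaches its mean uniformly in $I$. If (S.1) held, the choice $D=1/2$ would show that the objective (3.2) at $\widehat I$ is at least
$$-\log4+2\alpha/3-o_P(1).$$

Put $h=2/3-v_0^2-v_1^2$ and $\tau=P^*h^2>0$. For $0<s<\min(3/4,\alpha/2)$, define $Q\in\mathcal P$ by $dQ=(1+sh)\,dP^*$. Its mean supervised loss is $2/3-s\tau/2$. The best discriminator between $P^*$ and $Q$ is $1/(2+sh)$, so the inequality $\log x\le x-1$ gives
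$$2\Lambda\{\nu(P^*,Q)\}+\log4\le P^*\frac{s^2h^2}{2+sh}\le s^2\tau.$$
By Lemmas 2, 3(a), and 4, networks approximating $Q$ have objective at most
$$-\log4+2\alpha/3-s\tau(\alpha/2-s)+o_P(1).$$
This contradicts the near-minimality of $\widehat I$.

## References

Bartlett, P. L., N. Harvey, C. Liaw, and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research 20*(63), 1–17.

Biau, G., B. Cadre, M. Sangnier, and U. Tanielian (2020). Some theoretical properties of GANs. *Annals of Statistics 48*(3), 1539–1566.

Bica, I., J. Jordon, and M. van der Schaar (2020). Estimating the effects of continuous-valued interventions using generative adversarial networks. *Advances in Neural Information Processing Systems 33*, 16434–16445.

Goodfellow, I., J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio (2014). Generative adversarial nets. *Advances in Neural Information Processing Systems 27*.

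Huan, C., X. Song, and H. Yuan. Conditional generative adversarial network for individualized causal mediation analysis with survival outcome. *Statistica Sinica*, Preprint SS-2024-0188. doi:10.5705/ss.202024.0188.

Liu, S., O. Bousquet, and K. Chaudhuri (2017). Approximation and convergence properties of generative adversarial learning. *Advances in Neural Information Processing Systems 30*.

Lu, Z., H. Pu, F. Wang, Z. Hu, and L. Wang (2017). The expressive power of neural networks: A view from the width. *Advances in Neural Information Processing Systems 30*.

Perekrestenko, D., S. Müller, and H. Bölcskei (2020). Constructive universal high-dimensional distribution generation through deep ReLU networks. In *International Conference on Machine Learning*.

Puchkin, N., S. Samsonov, D. Belomestny, E. Moulines, and A. Naumov (2024). Rates of convergence for density estimation with generative adversarial networks. *Journal of Machine Learning Research 25*.

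Tamano, S. and M. Imaizumi (2026). Extended Wasserstein-GAN approach to causal distribution learning: Density-free estimation and minimax optimality. arXiv:2605.10206.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. *Annals of Mathematical Statistics 20*(4), 595–601.

Yoon, J., J. Jordon, and M. van der Schaar (2018). GANITE: Estimation of individualized treatment effects using generative adversarial nets. In *International Conference on Learning Representations*.

Zhang, P., Q. Liu, D. Zhou, T. Xu, and X. He (2018). On the discrimination-generalization tradeoff in GANs. In *International Conference on Learning Representations*.

Zhou, X., Y. Jiao, J. Liu, and J. Huang (2023). A deep generative approach to conditional sampling. *Journal of the American Statistical Association 118*, 1837–1848. Conditions are numbered as in arXiv:2110.10277.

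Zhou, X., W. Su, C. Liu, Y. Jiao, X. Zhao, and J. Huang (2022). Deep generative survival analysis: Nonparametric estimation of conditional survival function. arXiv:2205.09633.
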